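# Sharp Convergence Criteria for Successive Approximation Methods with Parameter Target Sets at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levy's convergence theorem for successive approximation methods is a sufficient condition, based on a one-step estimate in a fixed norm. For methods that take one Newton step per parameter update, such an estimate can fail at the target set of infinite penalty. We measure the error in a moving frame instead, and we say that a method *tracks* the frame if the rescaled error obeys a geometric estimate. For Newton-type penalty, barrier, and augmented Lagrangian methods we prove that tracking holds if and only if the exponent of an explicit matrix sequence is less than one. That exponent is the exact rate of tracking. We assume a nonsingularity condition and bounded ratios of consecutive penalty parameters, but neither independent constraint gradients nor a unique multiplier. For bounded multiplier estimates, the result identifies the largest target set of the primal augmented Lagrangian method. It also gives sharp, dimension-free bounds on the penalty ratio for convex problems satisfying a second-order condition. The bound is $(3+\sqrt5)/2$ for the quadratic penalty method with positive least-norm multiplier. It is $3/2$ for logarithmic barrier methods under strict feasibility and strict complementarity. All results are local.

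*Key words:* successive approximation; penalty methods; barrier methods; augmented Lagrangian methods; convergence analysis

*MSC2000 subject classification:* Primary: 49M30; secondary: 65K05, 90C31

## 1. Introduction.

We study iterative methods for the problem

$$\min f_0(x)\quad\text{over } x\in X, \tag{1}$$

where $X$ lies in a normed space $\mathcal X$. Let $q_{h,x}$ be the quadratic model of $f_0$ at $x$ with Hessian $h$, and let $n_{\mu,x}$ be a family of functions representing the constraints.

**Successive approximation methods.** At the iterate $x_k$, with parameter $u_k=(\mu_k,h_k)$, take $x_{k+1}$ to be a stationary point of

$$x'\mapsto q_{h_k,x_k}(x')+n_{\mu_k,x_k}(x'). \tag{2}$$

Levy [12, Theorems 2.1 and 2.2] analyzed these methods when $u_k$ approaches a target set $\bar U$. From calmness and approximation hypotheses he derived the bound

$$\|x_{k+1}-\bar x\|\le\inf_{\bar u\in\bar U}\psi_{(u_k,\bar u)}(\|x_k-\bar x\|)$$

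for iterates that are assumed to stay near $\bar x$. Convergence follows if the associated scalar recursion tends to zero. The theorem is applied in [12] to Newton-type methods, in which $n_{\mu,x}$ is the second-order Taylor polynomial at $x$ of a penalty term $p_\mu$. Although the target set $\{\infty\}$ is one of the motivations of [12], its result for the primal augmented Lagrangian method [12, Corollary 4.1] requires bounded penalties and multiplier estimates converging to one multiplier.

We consider penalty terms on $\mathbb R^n$ of the form

$$p_\mu(x):=\rho^{-1}\big[P(\lambda,\rho g(x))+r(x)\big],\qquad\mu=(\lambda,\rho). \tag{3}$$

Here $g$ collects the constraints active at $\bar x$, and $r$ is a smooth contribution from the others. The kernel $P(\lambda,z)=\langle\lambda,z\rangle+\frac12\|z\|^2$ gives augmented Lagrangians and quadratic penalties, and logarithmic kernels give barriers. The iteration (2) becomes

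$$\big(h_k+\nabla^2p_{\mu_k}(x_k)\big)[x_{k+1}-x_k]=-\nabla f_0(x_k)-\nabla p_{\mu_k}(x_k). \tag{4}$$

In §2 we show by example that no estimate of Levy's type need exist for (4) when $\rho_k\to\infty$. We then replace it by an estimate in a moving frame, called tracking, which keeps the iterates near $\bar x$ and forces them to converge. Our main result, Theorem 2.2, gives a necessary and sufficient condition for tracking, together with the exact rate. It assumes a nonsingularity condition and bounded ratios $\gamma_k:=\rho_{k+1}/\rho_k$, and it allows bounded or unbounded penalties. In §3 we compute the frames of the standard methods, and in §4 we draw three consequences.

- With bounded multiplier estimates, the largest target set of the primal augmented Lagrangian method is described by $d(\lambda_k,\Lambda)/\rho_k\to0$, where $\Lambda$ is the multiplier set.
- Under convexity and second-order conditions, the quadratic penalty method tracks whenever $1\le\gamma_k\le\bar\gamma<(3+\sqrt5)/2$. This constant is best possible.
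- Consider strictly feasible, strictly complementary convex conic problems satisfying a second-order condition. The exponent of the primal barrier method is then that of a scalar logistic recursion, independent of the problem. All schedules with $1\le\gamma_k\le\bar\gamma<3/2$ succeed locally, and $3/2$ is best possible for tracking.

Our negative statements concern tracking. They do not exclude slower or more irregular convergence of $x_k$.

Abstract convergence theorems based on one-step estimates have been developed further by Izmailov and Kurennoy [8], Cibulka et al. [2], and Cunis and Kolmanovsky [3]. Methods with one Newton step per multiplier update go back to Tapia [15]. Constraint qualifications were removed from the theory of the method of multipliers by Fernández and Solodov [5] and Izmailov et al. [9], for subproblems solved to a tolerance and the classical multiplier update. Laude [11] bounds the number of inner Newton steps in a proximal method for convex problems. Gould [6] obtains fast convergence of a penalty method by modifying the first step after each update.

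The work closest to ours is that of M. Wright [16] and S. Wright [17] on primal barrier steps for nondegenerate problems. The one-step formula behind our logistic recursion, and the resulting loss of feasibility for ratios above 2, are essentially in [16]. The analysis in [17] allows several steps per update. The one-step theory of Nesterov and Nemirovskii [14] allows ratios $1+O(\vartheta^{-1/2})$, where $\vartheta$ is the barrier parameter. That theory is global, and our local result does not improve its complexity bound. Logistic-type dynamics were found in a model of a different algorithm, affine scaling, by Bruin et al. [1]. To our knowledge, the criterion of Theorem 2.2 and the sharp constants above are new.

## 2. Convergence rate.

To see what goes wrong at infinite penalty, consider

$$\min x_2\quad\text{subject to } g(x):=\tfrac12x_1^2-x_2=0, \tag{5}$$

with solution $\bar x=0$. Take $p_\mu=\frac\rho2g^2$ and $h=0$. If $y:=\rho g(x)\ne0$, the step (4) produces the point $x'$ determined by

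$$x_1'=(1-1/y)\,x_1,\qquad g(x')=1/\rho+x_1^2/(2y^2).$$

Fix a small $a>0$, and let $x\to0$ with $x_1>0$ and $y=x_1/a$. Then $x'\to(-a,-1/\rho)$. For large $\rho$, any nondecreasing $\psi$ satisfying $\|x'\|\le\psi(\|x\|)$ on a fixed ball about $0$ therefore has $\psi(s)\ge a$ for all $s>0$. So [12, Theorem 2.2] cannot certify any sequence with $\rho_k\to\infty$.

The method nevertheless works. If $\gamma_k\equiv\gamma>1$, the variables $\xi_k=\rho_k^{1/2}(x_k)_1$ and $y_k=\rho_kg(x_k)$ satisfy

$$\xi_{k+1}=\gamma^{1/2}(1-1/y_k)\,\xi_k,\qquad y_{k+1}=\gamma\big(1+\xi_k^2/(2y_k^2)\big). \tag{6}$$

The fixed point $(0,\gamma)$ is attracting when $\gamma^{1/2}-\gamma^{-1/2}<1$, that is, when $\gamma<(3+\sqrt5)/2$. For all other $\gamma$, the inequality $y_k\ge\gamma$ makes $|\xi_k|$ nondecreasing for $k\ge1$. This suggests measuring the error from a moving center, with different scales along and across the constraints.

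### 2.1. Convergence rate for the generic algorithm in a moving frame.

Consider the generic algorithm $x_{k+1}\in G(u_k,x_k)$ of [12], where $G$ is set-valued. Let $\mathbb B$ be the closed unit ball of $\mathcal X$. A *frame* is a sequence of centers $\bar x_k$ and linear isomorphisms $S_k$. The rescaled errors $v_k:=S_k^{-1}(x_k-\bar x_k)$ satisfy $v_{k+1}\in G_k(v_k)$, where

$$G_k(v):=S_{k+1}^{-1}\big(G(u_k,\bar x_k+S_kv)-\bar x_{k+1}\big).$$

A *run* is a finite or infinite solution $v_l,v_{l+1},\dots$ of this inclusion.

Fix nonnegative tolerances $\varepsilon_k\to0$, which measure the approach of the parameters to their target set. The algorithm *tracks the frame with factor* $\kappa\in(0,1)$ if there are $s>0$, $C$, and $l_0$ such that every run with $l\ge l_0$ and $\|v_l\|\le s$ satisfies

$$\|v_k\|\le C\Big(\kappa^{k-l}\|v_l\|+\sum_{j=l}^{k-1}\kappa^{k-1-j}\varepsilon_j\Big). \tag{7}$$

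We compare $G_k$ with positively homogeneous mappings $A_k:\mathcal X\rightrightarrows\mathcal X$. We require nonempty values, $A_k(0)=\{0\}$, and $A_k(v)\subseteq A_k(v')+L\|v-v'\|\mathbb B$ for a fixed $L\ge1$. With $\|A\|:=\sup\{\|v'\|:v'\in A(\mathbb B)\}$, their *exponent* is

$$\beta(A_k):=\inf_{N\ge1}\ \limsup_{l\to\infty}\|A_{l+N-1}\circ\cdots\circ A_l\|^{1/N}.$$

By submultiplicativity, the infimum is the limit as $N\to\infty$. For bounded sequences of matrices this is the classical Bohl exponent (see Daleckii and Krein [4]). In that case it is unchanged by perturbations tending to zero. It equals the larger of the two block exponents for block diagonal matrices, and it equals the spectral radius of $\lim A_k$ when that limit exists.

**Theorem 2.1 (Convergence Rate in a Moving Frame).** *Suppose there are $\bar s>0$, $K$, and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all large $k$ and all $v\in\bar s\mathbb B$,*

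$$G_k(v)\subseteq A_k(v)+\big(\omega(\|v\|)\|v\|+K\varepsilon_k\big)\mathbb B. \tag{8}$$

*Put $\beta:=\beta(A_k)$.*

(a) *If $\beta<\kappa<1$, the algorithm tracks the frame with factor $\kappa$.*

(b) *If (8) also holds with $G_k$ and $A_k$ interchanged, then tracking with factor $\kappa$ implies $\beta\le\kappa$.*

(c) *Let $\mathcal X=\mathbb R^n$, and let the $A_k$ be convergent matrices with $\beta>1$. Suppose that, for large $k$, $G_k$ is single-valued on $\bar s\mathbb B$ and $G_k-A_k$ has Lipschitz modulus $\omega(s)+K\varepsilon_k$ on $s\mathbb B$ for $s\le\bar s$. Then there is $s>0$ such that, for each large $l$, the points $v_l$ whose runs remain in $s\mathbb B$ forever form a set of measure zero.*

*Proof.* We may assume $\omega(\bar s)\le1$. Fix $N$, and put $\Gamma:=(L+1)^N$ and $\Sigma_l:=K\sum_{j=l}^{l+N-1}\varepsilon_j$. Let $2\Gamma s\le\bar s$, $\|v_l\|\le s$, and $\Sigma_l\le s$. By (8), $\|v_{j+1}\|\le(L+1)\|v_j\|+K\varepsilon_j$ as long as $v_j\in\bar s\mathbb B$. Hence

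$$\|v_j\|\le\Gamma\Big(\|v_l\|+K\sum_{i=l}^{j-1}\varepsilon_i\Big)\le2\Gamma s\qquad(l\le j\le l+N). \tag{9}$$

By (8) and the Lipschitz property, we can choose a chain $v_l'=v_l$, $v_{j+1}'\in A_j(v_j')$ with

$$\|v_{j+1}-v_{j+1}'\|\le L\|v_j-v_j'\|+\omega(2\Gamma s)\|v_j\|+K\varepsilon_j. \tag{10}$$

It follows that

$$\|v_{l+N}-v_{l+N}'\|\le\Gamma\Sigma_l+N\Gamma^2\omega(2\Gamma s)\,(\|v_l\|+\Sigma_l). \tag{11}$$

For (a), take $b\in(\beta,\kappa)$, and choose $N$ so that the $N$-fold compositions have norm at most $b^N$ for large $l$. Choose $s$ with $N\Gamma^2\omega(2\Gamma s)\le\kappa^N-b^N$. Then choose $l_0$ with $2\Gamma\Sigma_l\le(1-\kappa^N)s$ for $l\ge l_0$. Now (11) gives

$$\|v_{l+N}\|\le\kappa^N\|v_l\|+2\Gamma\Sigma_l\le s.$$

Iterating this inequality, and using (9) for a final incomplete block, gives (7).

For (b), start from any chain with $\|v_l'\|\le s$. The interchanged inclusion allows us to construct a run with $v_l=v_l'$ satisfying (10). By homogeneity, (7), and (11), for all small $s$,

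$$\limsup_{l\to\infty}\|A_{l+N-1}\circ\cdots\circ A_l\|\le C\kappa^N+N\Gamma^2\omega(2\Gamma s).$$

Let $s\downarrow0$, take $N$th roots, and let $N\to\infty$.

For (c), let $A=\lim A_k$. Split $\mathbb R^n$ into the invariant subspace $E^+\neq\{0\}$ of eigenvalues with modulus above one and the complementary invariant subspace $E^-$. Choose norms in which $A$ expands $E^+$ by at least $a$ and has norm at most $a'$ on $E^-$, where $1<a'<a$. Use their maximum on $\mathbb R^n$.

For small $s$ and large $k$, the mapping $G_k-A$ has Lipschitz modulus below $(a-a')/2$ on $s\mathbb B$. Suppose the difference $z$ of two runs in $s\mathbb B$ satisfies $\|z^+\|>\|z^-\|$ at some index. Then this inequality persists, and $\|z^+\|$ grows by the factor $(a+a')/2>1$ at each step. So the starting points of runs that remain in $s\mathbb B$ lie on a Lipschitz graph over a subset of $E^-$. Such a graph has measure zero. ∎

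**Remarks.** The proof adapts the classical method of stability by first approximation. The constants in (a), and the smallness required of the $\varepsilon_k$, depend only on $L,K,\bar s,\omega,N,b,\kappa$. We may take $l_0=0$ if all these bounds hold from the first index.

Every convergence function in the applications of [12] is bounded by one of the form $a_ks+\omega(s)s+K\varepsilon_k$. This is the special case $\bar x_k=\bar x$, $S_k=I$, $A_k(v)=a_k\|v\|\mathbb B$ of (8), with $G$ localized near $\bar x$. Theorem 2.1 does not address convergence functions that give only sublinear rates.

### 2.2. Linearization at the target set.

We return to (3) and (4). Let $f_0$, $r$, and $g:\mathbb R^n\to\mathbb R^m$ have Lipschitz second derivatives near $\bar x$, with $g(\bar x)=0$. We allow $h_k=h_k(x_k)$ for uniformly bounded, uniformly Lipschitz symmetric matrix functions $h_k(\cdot)$, and we write $\bar h_k:=h_k(\bar x)$. This covers both prescribed matrices and the choice $\nabla^2f_0(x_k)$. Put

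$$J:=\nabla g(\bar x),\quad T:=\ker J,\quad Q(y):=\nabla^2\langle y,g\rangle(\bar x),\quad\Lambda:=\{y:\nabla f_0(\bar x)+J^\top y=0\}.$$

We assume $\Lambda\ne\emptyset$, so that $\nabla f_0(\bar x)\in T^\perp$. The rank of $J$ is arbitrary. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $T$ and $T^\perp$. A subscript $T$ denotes the restriction of a quadratic form to $T$.

A *reference sequence* consists of vectors $w_k,d_k\in T^\perp$ satisfying

$$J^\top W_kJd_k=-\nabla f_0(\bar x)-J^\top y_k,\qquad w_{k+1}=\gamma_k(w_k+d_k). \tag{12}$$

Here $y_k$ and $W_k$ are the gradient and Hessian of $P(\lambda_k,\cdot)$ at $Jw_k$. Let $V_k$ be the third derivative there, applied to $Jd_k$. By (12),

$$\pi_k:=y_k+W_kJd_k\in\Lambda.$$

The associated frame is

$$\bar x_k:=\bar x+w_k/\rho_k,\qquad S_k:=\rho_k^{-1/2}R_k,\qquad R_k:=\Pi+\rho_k^{-1/2}\Pi^\perp.$$

Define

$$B_k:=\bar h_k+Q(y_k)+\rho_kJ^\top W_kJ,\qquad\Theta_k:=\bar h_k-\nabla^2f_0(\bar x)+Q(y_k-\pi_k)-\rho_kJ^\top V_kJ,$$

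and put $\hat B_k:=R_kB_kR_k$ and $\hat\Theta_k:=R_k\Theta_kR_k$. Our hypotheses are the following.

- **(A1)** $\inf\rho_k>0$, and the sequences $\gamma_k,w_k,d_k$ are bounded. Each $P(\lambda_k,\cdot)$ is $\mathcal C^4$ on a ball of fixed radius about $Jw_k$, with derivatives of orders one to four bounded uniformly in $k$.
- **(A2)** For large $k$, the matrices $\hat B_k$ have uniformly bounded inverses.
- **(A3)** $\varepsilon_k:=\rho_k^{-1/2}(\|w_k\|+\|d_k\|+c_r)\to0$, where $c_r=0$ if $r\equiv0$ and $c_r=1$ otherwise.

Given (A1), condition (A3) is automatic when $\rho_k\to\infty$. The comparison matrices are

$$A_k:=D_k\hat B_k^{-1}\hat\Theta_k,\qquad D_k:=S_{k+1}^{-1}S_k=\gamma_k^{1/2}\Pi+\gamma_k\Pi^\perp. \tag{13}$$

They are bounded because $JR_k=\rho_k^{-1/2}J$.

**Proposition 2.1.** *Under (A1)–(A3) there are $\bar s>0$ and $K$ such that, for all large $k$, the rescaled mapping $G_k$ of (4) has the following properties. It is single-valued on $\bar s\mathbb B$, it satisfies $\|G_k(0)\|\le K\varepsilon_k$, and $G_k-A_k$ has Lipschitz modulus $K(s+\varepsilon_k)$ on $s\mathbb B$ for $s\le\bar s$.*

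*Proof.* We drop the index $k$ and the argument $\lambda_k$. All $O$-terms are uniform in $k$. Put $t:=\rho^{-1/2}$, $\Delta:=\|v\|+\varepsilon$, and

$$x(v):=\bar x+t^2w+tRv,\qquad Z(v):=\rho g(x(v)),\qquad F(v):=\rho f_0(x(v))+r(x(v)).$$

Then $\Psi:=F+P\circ Z$ equals $\rho(f_0+p_\mu)(x(v))$, and $x(v)-\bar x=O(\Delta)$.

Since $JR=tJ$ and $R\nabla f_0(\bar x)=t\nabla f_0(\bar x)$, Taylor's formula gives

$$Z(0)=Jw+O(\varepsilon^2),\qquad Z'(0)=J+O(\varepsilon),\qquad\nabla F(0)=\nabla f_0(\bar x)+O(\varepsilon).$$

Moreover, $Z''(v)=\nabla^2g(x(v))[R\,\cdot,R\,\cdot]$ is bounded and Lipschitz. Consequently,

$$Z(v)=Jw+O(\Delta),\qquad Z'(v)=J+O(\Delta),\qquad\nabla^2F(v)=R\nabla^2f_0(\bar x)R+O(\Delta).$$

In the new variables, the matrix in (4) becomes

$$\mathcal B(v):=R\big(h(x(v))+t^2\nabla^2r(x(v))\big)R+\langle\nabla P(Z),Z''\rangle+Z'^\top\nabla^2P(Z)Z'. \tag{14}$$

This matrix is uniformly Lipschitz in $v$ and equals $\hat B+O(\Delta)$. By (A2), it has a bounded inverse when $\Delta$ is small.

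The successor of $x(v)$ is $x(v)-S\mathcal B(v)^{-1}\nabla\Psi(v)$, and $\bar x_{k+1}=\bar x_k+Sd$ by (12). Therefore

$$G(v)=D\,\mathcal N(v),\qquad\mathcal N(v):=v-\mathcal B(v)^{-1}E(v),\qquad E(v):=\nabla\Psi(v)+\mathcal B(v)d.$$

We have $Rd=td=O(\varepsilon)$. Hence, by (12),

$$E(0)=\nabla f_0(\bar x)+J^\top y+J^\top WJd+O(\varepsilon)=O(\varepsilon).$$

This proves the bound on $G(0)$.

The mappings $\mathcal B$ and $E$ are Lipschitz, so they are differentiable almost everywhere. To compute $E'$, first note that

$$\nabla^2\Psi(v)=R\big(\nabla^2f_0(\bar x)+Q(y)\big)R+J^\top WJ+O(\Delta).$$

When applied to $d$, the first two terms of (14) are uniformly Lipschitz matrices multiplied by $Rd$. Their derivatives are thus $O(\varepsilon)$. The derivative of the remaining term $Z'^\top\nabla^2P(Z)Z'd$ has three parts, one from each factor:

$$R\,Q(WJd)\,R+O(\Delta),\qquad J^\top VJ+O(\Delta),\qquad Z'^\top\nabla^2P(Z)\,Z''[\cdot,d]=O(\varepsilon).$$

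Adding these and using $\pi=y+WJd$, we obtain

$$E'(v)=R\big(\nabla^2f_0(\bar x)+Q(\pi)\big)R+J^\top(W+V)J+O(\Delta)=\hat B-\hat\Theta+O(\Delta).$$

In particular $E(v)=O(\Delta)$. Thus, almost everywhere,

$$\mathcal N'(v)=I-\mathcal B(v)^{-1}E'(v)+O(\|E(v)\|)=\hat B^{-1}\hat\Theta+O(\Delta). \tag{15}$$

An almost everywhere bound on the derivative of a Lipschitz mapping on a ball bounds its Lipschitz modulus. Since $D$ is bounded, the proposition follows. ∎

### 2.3. Convergence rate for successive approximation methods.

When $\rho_k\to\infty$, the matrices $\hat B_k$ and $\hat\Theta_k$ are block diagonal with respect to $T\oplus T^\perp$, up to $O(\rho_k^{-1/2})$. Condition (A2) then says that $(\bar h_k+Q(y_k))_T$, and $J^\top W_kJ$ on $T^\perp$, are uniformly invertible for large $k$. In this case we put

$$M_k:=(\bar h_k+Q(y_k))_T^{-1}\big(\bar h_k-\nabla^2f_0(\bar x)+Q(y_k-\pi_k)\big)_T,\qquad M_k^\perp:=-(J^\top W_kJ)^{-1}J^\top V_kJ.$$

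**Theorem 2.2 (Exact Convergence Criterion for Successive Approximation Methods).** *Assume (A1)–(A3), and let $\beta$ be the exponent of the matrices (13).*

(a) *The method (4) tracks the frame if and only if $\beta<1$. It does so with every factor in $(\beta,1)$ and with no factor below $\beta$. When $\beta<1$, each sufficiently small $v_l$ with $l$ large generates a unique infinite run. Along this run $v_k\to0$ and*

$$\|x_k-\bar x\|\le C\rho_k^{-1/2}\|v_k\|+\|w_k\|/\rho_k\to0. \tag{16}$$

(b) *If $\rho_k\to\infty$, then*

$$\beta=\max\{\beta(\gamma_k^{1/2}M_k),\ \beta(\gamma_kM_k^\perp)\}.$$

*Every run with $v_k\to0$ then satisfies*

$$\Pi^\perp(x_k-\bar x)=\frac{w_k+o(1)}{\rho_k},\qquad\Pi(x_{k+1}-\bar x)=(M_k+o(1))\,\Pi(x_k-\bar x)+O(1/\rho_k). \tag{17}$$

*In particular, $x_k-\bar x=O(1/\rho_k)$ along such a run if $\beta(\gamma_kM_k)<1$.*

(c) *If the $A_k$ converge and $\beta>1$, there is $s>0$ such that, for each large $l$, almost no choice of $x_l$ yields a run with $\|v_k\|\le s$ for all $k\ge l$.*

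*Proof.* Proposition 2.1 gives (8), its interchanged form, and the Lipschitz hypothesis of Theorem 2.1(c). Theorem 2.1 therefore yields (c) and the first two sentences of (a). For small $v_l$ and large $l$, estimate (7) keeps the run in $\bar s\mathbb B$, where the next iterate exists and is unique. It also gives $v_k\to0$. The definition of the frame and (A3) give (16).

For (b), we have $A_k=\operatorname{diag}(\gamma_k^{1/2}M_k,\gamma_kM_k^\perp)+O(\rho_k^{-1/2})$, which gives the formula for $\beta$. The first relation in (17) restates $\Pi^\perp v_k\to0$.

For the second relation we use the notation of the preceding proof. If $v\in T^\perp$, then $x(v)-\bar x=O(t^2)$. Hence $Z'(v)=J+O(t)$ and $\nabla F(v)=\nabla f_0(\bar x)+O(t)$. It follows that $\Pi\nabla\Psi(v)=O(t)$. It also follows that $\mathcal B(v)$, and therefore its inverse, commutes with $\Pi$ up to $O(t)$. Thus $\Pi\mathcal N(v)=O(t)$ for $v\in T^\perp\cap\bar s\mathbb B$. Comparing $v_k$ with $\Pi^\perp v_k$ by means of (15), we get

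$$\Pi\mathcal N(v_k)=(M_k+o(1))\,\Pi v_k+O(t).$$

Multiplication by $t$ gives (17).

Finally, $\zeta_k:=\rho_k\Pi(x_k-\bar x)$ satisfies $\zeta_{k+1}=(\gamma_kM_k+o(1))\zeta_k+O(1)$. This sequence is bounded when $\beta(\gamma_kM_k)<1$. ∎

## 3. Reference sequences and target sets.

The recursion (12) can be solved in closed form for the two main families of kernels.

### 3.1. Augmented Lagrangian example.

Let $X=\{x:g(x)=0\}$, $P(\lambda,z)=\langle\lambda,z\rangle+\frac12\|z\|^2$, and $r=0$. Then (4) is the primal augmented Lagrangian method of [12], whose penalty parameter is $\rho/2$. Throughout §3.1 and §4.1 we assume that $\Lambda\ne\emptyset$, that $\lambda_k$ and $\gamma_k$ are bounded, and that $\inf\rho_k>0$. We take $w_0=0$ and put $\delta_k:=d(\lambda_k,\Lambda)$.

**Lemma 3.1.** *The vector $\pi_k$ is the projection of $\lambda_k$ onto $\Lambda$, and*

$$y_k=\lambda_k+\gamma_{k-1}(\pi_{k-1}-\lambda_{k-1})\qquad(k\ge1). \tag{18}$$

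*Condition (A1) holds. Condition (A2) holds if the $B_k$ have bounded inverses for large $k$, and (A3) holds if $\delta_k/\rho_k\to0$.*

*Proof.* Here $W_k=I$ and $V_k=0$, and (12) is uniquely solvable. The vector $\pi_k-\lambda_k=J(w_k+d_k)$ is orthogonal to $\ker J^\top$, the subspace parallel to $\Lambda$. This identifies $\pi_k$ and gives (18).

It also gives $\|w_k\|\le C\gamma_{k-1}\delta_{k-1}$ and $\|d_k\|\le\|w_k\|+C\delta_k$. Hence (A1) holds, and

$$\varepsilon_k\le C\rho_k^{-1/2}(\delta_k+\gamma_{k-1}\delta_{k-1})\le C'\big(\rho_k^{-1/2}\delta_k+\rho_{k-1}^{-1/2}\delta_{k-1}\big). \tag{19}$$

Since $\delta_k$ is bounded, $\delta_k/\rho_k\to0$ implies $\delta_k^2/\rho_k\to0$, and so (A3) holds.

It suffices to verify (A2) along subsequences on which $\rho_k$ is bounded or tends to infinity. In the first case, $R_k^{-1}$ is bounded. In the second case, the Schur complement of the $T^\perp$-block of $B_k$ is $(\bar h_k+Q(y_k))_T+O(1/\rho_k)$. Its inverse is a block of $B_k^{-1}$, so both diagonal blocks of $\hat B_k$ are uniformly invertible. ∎

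The next lemma shows that the target set cannot be enlarged. It also describes the condition $v_k\to0$ without reference to a frame.

**Lemma 3.2.** *Let $\{x_k\}$ satisfy (4).*

(a) *If $x_k\to\bar x$, then $\delta_k/\rho_k\to0$.*

(b) *If $\rho_k$ is nondecreasing and unbounded, then $v_k\to0$ if and only if $\rho_k^{1/2}\|x_k-\bar x\|\to0$.*

*Proof.* If (a) fails, then along a subsequence $\rho_k$ is bounded and $\lambda_k\to\lambda\notin\Lambda$. Passing to the limit in (4) gives $\nabla f_0(\bar x)+J^\top\lambda=0$, a contradiction.

In (b), necessity follows from the definition of the frame. For sufficiency, put $\tilde y_k:=\lambda_k+\rho_kg(x_k)$ and $\tilde\pi_k:=\tilde y_k+\rho_k\nabla g(x_k)[x_{k+1}-x_k]$. Then (4) reads

$$\nabla f_0(x_k)+\nabla g(x_k)^\top\tilde\pi_k+\big(h_k+\nabla^2\langle\tilde y_k,g\rangle(x_k)\big)[x_{k+1}-x_k]=0.$$

Let $a_k:=\rho_kJ(x_{k+1}-\bar x)-(\pi_k-\lambda_k)$, which lies in the range of $J$. Since $\rho_k\|x_k-\bar x\|^2\to0$ and $\rho_k\le\rho_{k+1}$, Taylor's formula gives

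$$\tilde\pi_k=\pi_k+a_k+o(1),\qquad\tilde y_k=O(1+\|a_{k-1}\|).$$

The form of (4) displayed above now yields $J^\top a_k=o(1+\|a_k\|+\|a_{k-1}\|)$. Since $J^\top$ is injective on the range of $J$, it follows that $a_k\to0$. Finally, $Jv_{k+1}=\gamma_ka_k\to0$ and $\Pi v_k=\rho_k^{1/2}\Pi(x_k-\bar x)\to0$. ∎

### 3.2. Barrier example.

Suppose that near $\bar x$ the constraints reduce to $g(x)\in\mathcal K$. Here $\mathcal K\subset\mathbb R^m$, with $m\ge1$, is a closed, pointed, convex cone with nonempty interior. Let $P=P(z)$ be a $\mathcal C^4$ barrier for $\mathcal K$ with positive definite Hessian, such that $P(\tau z)=P(z)-\vartheta\log\tau$ for $\tau>0$. Up to a constant, $p_\mu=\rho^{-1}(P\circ g+r)$. We take $h_k=\nabla^2f_0(x_k)$ and assume the following.

- **(B1)** The range of $J$ meets $\operatorname{int}\mathcal K$, and some $y\in\Lambda$ satisfies $\langle y,z\rangle<0$ for all nonzero $z\in\mathcal K$.

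These are the strict feasibility and strict complementarity conditions. They give $\langle\nabla f_0(\bar x),w\rangle\ge c\|Jw\|$ for some $c>0$ whenever $Jw\in\mathcal K$. Also $P(z)\ge-C-\vartheta\log\|z\|$. Hence $\langle\nabla f_0(\bar x),w\rangle+P(Jw)$ has a unique minimizer $w^*$ on $T^\perp$, and $y^*:=\nabla P(Jw^*)$ belongs to $\Lambda$. Our second assumption is this.

- **(B2)** The forms $(\nabla^2f_0(\bar x))_T$ and $Q(y^*)_T$ are positive semidefinite, and their sum $H$ is positive definite.

Semidefiniteness is automatic if $f_0$ is convex and $g$ is $\mathcal K$-concave.

For nonlinear programs, $P(z)=-\sum\log z_i$, and $r$ is the barrier of the inactive constraints. For a linear matrix inequality $Y(x)\succeq0$, choose a basis in which $Y(\bar x)=\operatorname{diag}(Y_{11}(\bar x),0)$ with $Y_{11}(\bar x)\succ0$. Then $-\log\det Y=P\circ g+r$, where

$$g=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12},\qquad P=-\log\det,\qquad r=-\log\det Y_{11}.$$

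If $f_0$ is linear and $\xi\in T$ is a null vector of $H$, then $Y_{12}$ and $Y_{22}$ vanish on the line $\bar x+\mathbb R\xi$. The points of that line near $\bar x$ are then also optimal. So (B1) and (B2) hold for every strictly feasible, strictly complementary linear or semidefinite program with a nonconstant objective and a unique solution. The dual solution need not be unique.

**Lemma 3.3.** *Assume (B1) and (B2). Let $\rho_k\to\infty$ with $\gamma_k$ bounded, and let*

$$\tau_{k+1}=\gamma_k\tau_k(2-\tau_k),\qquad\inf\tau_k>0. \tag{20}$$

*Then $w_k=\tau_kw^*$ defines a reference sequence satisfying (A1)–(A3). Moreover, $M_k^\perp=2(1-\tau_k)I$, and $\|M_k\|\le|1-\tau_k|$ in the norm defined by $H$.*

*Proof.* Positivity of $\tau_{k+1}$ forces $\tau_k<2$. Logarithmic homogeneity gives

$$\nabla P(\tau z)=\nabla P(z)/\tau,\qquad\nabla^2P(z)z=-\nabla P(z),\qquad\nabla^3P(z)[z]=-2\nabla^2P(z).$$

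Thus $y_k=y^*/\tau_k$, and $d_k=(1-\tau_k)w_k$ satisfies $y_k+W_kJd_k=y^*$. This verifies (12), with $\pi_k=y^*$ and $V_k=-2(1-\tau_k)W_k$. The formula for $M_k^\perp$ follows.

By (B2), $(\bar h_k+Q(y_k))_T\succeq\frac12H$, so (A2) holds. Conditions (A1) and (A3) are immediate. The eigenvalues $\nu$ of $H^{-1}Q(y^*)_T$ lie in $[0,1]$. The matrix $M_k$ is self-adjoint with respect to $H$, with eigenvalues

$$\frac{(1-\tau_k)\,\nu}{\nu+\tau_k(1-\nu)}.$$

Each has modulus at most $|1-\tau_k|$. ∎

## 4. Convergence rate for the primal methods.

### 4.1. The primal augmented Lagrangian method.

**Corollary 4.1 (Convergence of the Primal Augmented Lagrangian Method).** *In the setting of §3.1, suppose that $\delta_k/\rho_k\to0$ and that the matrices $\bar h_k+Q(y_k)+\rho_kJ^\top J$ have bounded inverses for large $k$. Then Theorem 2.2 applies, with $y_k$ given by (18). In particular, the following hold.*

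(a) *Let $\bar h_k\to\nabla^2f_0(\bar x)$. Suppose either that $\delta_k\to0$, or that $\gamma_k\to1$ and $\lambda_{k+1}-\lambda_k\to0$. Then $\beta=0$. If also $\rho_k$ is nondecreasing, then for each $\kappa\in(0,1)$ the runs in (7) satisfy*

$$\|x_k-\bar x\|\le C\Big(\kappa^{k-l}+\sum_{j=l-1}^{k-1}\kappa^{k-1-j}\,\frac{\delta_j}{\rho_j}\Big).$$

(b) *Let $\bar h_k=\nabla^2f_0(\bar x)$, $\lambda_k\equiv\lambda$, and $\rho_k\to\infty$. Let $\pi$ be the projection of $\lambda$ onto $\Lambda$, and suppose $H:=(\nabla^2f_0(\bar x)+Q(\pi))_T$ is nonsingular. Let $\nu_i$ be the eigenvalues of $H^{-1}Q(\pi-\lambda)_T$. If $\gamma_k\to\gamma$, then*

$$\beta=\gamma^{1/2}\max_i\left|\frac{(\gamma-1)\nu_i}{1+(\gamma-1)\nu_i}\right|.$$

(c) *In (b), drop the convergence of $\gamma_k$. Suppose instead that $H\succ0$, that all $\nu_i\in[0,1]$, and that $1\le\gamma_k\le\bar\gamma$. Then the invertibility hypothesis is automatic, and the method tracks if $\bar\gamma<(3+\sqrt5)/2$. This constant cannot be increased. If $\bar\gamma<2$, the tracking runs satisfy $x_k-\bar x=O(1/\rho_k)$.*

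*Proof.* Lemma 3.1 verifies the hypotheses of Theorem 2.2. By (18),

$$y_k-\pi_k=\gamma_{k-1}(\pi_{k-1}-\lambda_{k-1})-(\pi_k-\lambda_k).$$

In both cases of (a) this tends to zero, because $\pi_k-\lambda_k$ is an affine function of $\lambda_k$. Hence $A_k\to0$. The estimate follows from (7), (16), and (19), since $\rho_k^{-1/2}\le\rho_j^{-1/2}$ for $j\le k$.

In (b) and (c) we have $M_k^\perp=0$. With $Q':=Q(\pi-\lambda)_T$,

$$M_k=\big(H+(\gamma_{k-1}-1)Q'\big)^{-1}(\gamma_{k-1}-1)Q'.$$

This gives (b).

In (c), $H+(\gamma_{k-1}-1)Q'\succeq H$, so (A2) holds and $B_k^{-1}=R_k\hat B_k^{-1}R_k$ is bounded. In the norm defined by $H$ we have $\|M_k\|\le1-1/\bar\gamma$. Therefore

$$\beta\le\bar\gamma^{1/2}-\bar\gamma^{-1/2},\qquad\beta(\gamma_kM_k)\le\bar\gamma-1,$$

and Theorem 2.2 gives the positive statements. Problem (5) has $\nu_1=1$, so (b) shows that the constant is sharp. ∎

**Remarks.** For penalties bounded away from zero, part (a) extends the local convergence assertion of [12, Corollary 4.1]. The penalties may be unbounded, the estimates $\lambda_k$ need not converge, and the iterates are proved to stay near $\bar x$. For nondecreasing penalties, the error term $\|\lambda_j-\bar\lambda\|$ is replaced by $d(\lambda_j,\Lambda)/\rho_j$.

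The condition $\nu_i\in[0,1]$ holds when $\lambda=0$ and both $f_0$ and $\langle\pi,g\rangle$ are convex. This covers convex programs with active constraints $g_i\le0$ and $\pi>0$, since near the frame the penalty $\frac\rho2\sum\max(0,g_i)^2$ coincides with $p_\mu$.

Without convexity, no constant ratio $\gamma>1$ works for all problems with $H\succ0$. Indeed, take $f_0=x_2+\frac{1-\nu}2x_1^2$, $g=\frac\nu2x_1^2-x_2$, and $\lambda=0$. Then $H=1$ and $\nu_1=\nu$, so $\beta\to\gamma^{1/2}$ as $\nu\to\infty$.

### 4.2. The primal barrier method.

**Corollary 4.2 (Convergence of the Primal Barrier Method).** *Assume (B1) and (B2). Let $\rho_k\to\infty$ with $1\le\gamma_k\le\bar\gamma<\infty$, and use the frame of a solution of (20). Then*

$$\beta=\beta\big(2\gamma_k(1-\tau_k)\big), \tag{21}$$

*which does not depend on the problem, the barrier, or the dimension. If $\beta<1$, the tracking runs are strictly feasible and satisfy $x_k-\bar x=O(1/\rho_k)$. Moreover, the following hold.*

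(a) *If $\bar\gamma<3/2$, then $\tau_0=1$ generates a solution of (20), and $\beta<1$. There are $s>0$ and $\bar\rho$, depending only on the problem, its barrier, and $\bar\gamma$, such that every run with $\rho_0\ge\bar\rho$ and $\|v_0\|\le s$ is a tracking run. For a convex problem, this includes the run started on the central path.*

(b) *If $\gamma_k\equiv\gamma$, the constant solution $\tau_k\equiv2-1/\gamma$ has $\beta=2(\gamma-1)$. It is tracked exactly when $\gamma<3/2$, and Theorem 2.2(c) applies when $\gamma>3/2$.*

(c) *If $\gamma_k\equiv\gamma\in(1,2)$, some solution of (20) is tracked if and only if $\phi(\tau):=\gamma\tau(2-\tau)$ has an attracting periodic orbit.*

(d) *For $c\in(0,1)$, let $\tau_0=1$ and let $\gamma_k$ alternate between $2-c$ and $1/(c(2-c))$. Then $\beta=0$, and the tracking runs satisfy $x_k-\bar x=O(c^{k/2})$.*

*Proof.* By Lemma 3.3, in the norm defined by $H$,

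$$\gamma_k^{1/2}\|M_k\|\le\gamma_k\|M_k\|\le\gamma_k|1-\tau_k|.$$

Theorem 2.2(b) therefore gives (21) and the rate. Strict feasibility holds because $\rho_kg(x_k)$ stays close to $\tau_kJw^*\in\operatorname{int}\mathcal K$.

For (a), put $e_k:=\tau_k-1$, so that $e_{k+1}=\gamma_k(1-e_k^2)-1$. By induction, $-\frac14\le e_k\le\frac12$. The product of two consecutive factors in (21) has modulus

$$m_k:=4\gamma_k\gamma_{k+1}|e_k||e_{k+1}|.$$

If $e_{k+1}\ge0$, then $e_{k+1}\le(1-3e_k^2)/2$. The maximum of $|e|(1-3e^2)/2$ is $1/9$, so $m_k\le4\bar\gamma^2/9$.

If $e_{k+1}<0$, then $\gamma_k|e_{k+1}|=\gamma_k\big(1-\gamma_k(1-e_k^2)\big)$. This expression decreases in $\gamma_k\ge1$, so it is at most $e_k^2$. Hence $m_k\le4\bar\gamma|e_k|^3\le3/4$.

In both cases $m_k\le\max\{4\bar\gamma^2/9,\,3/4\}<1$, so $\beta<1$. This bound and the constants in the proof of Proposition 2.1 are uniform over all such schedules. The tolerances $\varepsilon_k$ and the distances of the $A_k$ from their block diagonal forms are $O(\rho_0^{-1/2})$. By the remarks after Theorem 2.1, we may take $l_0=0$ when $\rho_0$ is large.

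To locate the central point, consider one step with ratio $1$ and $\tau=1$. Both diagonal blocks vanish, so the estimates of Proposition 2.1 make this step a contraction of a small ball. Its fixed point has norm $O(\rho_0^{-1/2})$ and is a stationary point of $f_0+p_{\mu_0}$. For a convex problem it is the central point.

For (b), substitute $\tau_k=2-1/\gamma$ in (21). The matrices $A_k$ converge in this case.

For (c), note that $\phi'(\tau)=2\gamma(1-\tau)$. An orbit that leaves $(0,2)$ either lands on the repelling fixed point $0$ or tends to $-\infty$. So an attracting periodic orbit solves (20), and it has $\beta<1$.

Conversely, suppose $\beta<1$. By uniform continuity, there are $N$ and $s>0$ with $|(\phi^N)'|\le\frac12$ on $I_l:=[\tau_l-s,\tau_l+s]$ for all large $l$. Thus $\phi^N$ maps $I_l$ into the middle half of $I_{l+N}$. Since $\tau_k$ is bounded, there are a large $l$ and an $i\ge1$ with $|\tau_{l+iN}-\tau_l|\le s/2$. Then $\phi^{iN}$ is a contraction of $I_l$ into itself, and its fixed point is an attracting periodic point of $\phi$.

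In (d), $\tau_k$ alternates between $1$ and $2-c$, so every second factor in (21) vanishes. Also $\rho_{k+2}=\rho_k/c$. ∎

**Remarks.** The map $\phi$ is conjugate to the logistic map $z\mapsto az(1-z)$ with $a=2\gamma$. The set of $a\in(2,4)$ for which this map has an attracting periodic orbit is open and dense (Graczyk and Świątek [7], Lyubich [13]). Its complement has positive Lebesgue measure (Jakobson [10]). By (c), the constant ratios in $(1,2)$ for which some solution of (20) is tracked thus form an open dense set that is not of full measure. This set is the same for every problem satisfying (B1) and (B2).

Loss of tracking need not mean divergence. For $\min x$ subject to $x\ge0$, the numbers $\rho_kx_k$ follow $\phi$ exactly. For every $\gamma\in(1,2)$ and $\rho_0x_0\in(0,2)$, the iterates $x_k$ tend to zero, even when the multiplier estimates $1/(\rho_kx_k)$ behave chaotically.
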